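# Finding Fixed Points of Lipschitz Maps by Averaging with Random Matrix Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We introduce an averaging scheme whose weights are Gaussian matrices, drawn without reference to the map $T$ and each used twice with opposite signs. Suppose that $T:R^n\to R^n$ is Lipschitz, has a fixed point, and has a residual $\|T(x)-x\|$ that grows linearly at infinity. Every Lipschitz self-map of a compact convex set, composed with the projection onto that set, is of this kind. We prove that from every starting point, with probability one, the iterates are bounded and all their limit points are fixed points. The Lipschitz constant can be arbitrary and unknown, and the fixed points can be repelling, degenerate or nonisolated. The entire sequence converges if the fixed point set is totally disconnected or a linear error bound holds. For any $\eta>0$, suitable parameters yield a residual of at most $\epsilon$ within $O(\epsilon^{-3n-\eta})$ evaluations with high probability, while any method needs on the order of $\epsilon^{-n}$. For this class of maps, our condition on the ratio of the two weights is sharp, no deterministic sequence of weights succeeds, and the Lipschitz condition cannot be weakened to continuity.

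**Key Words:** Fixed Point Problems, Averaging Schemes, Expansive Maps, Random Stepsizes, Hardy Inequalities.

## 1 Introduction

Averaging is among the simplest ways to repair an iteration that fails to converge. Given the problem

$$\text{Find } x^*\in R^n \text{ satisfying } x^*=T(x^*), \tag{1}$$

we replace the iteration of $T$ by

$$x_{k+1}=(I-\Lambda_k)x_k+\Lambda_kT(x_k), \tag{2}$$

with weights $\Lambda_k$ selected in advance. We write $FP(T)$ for the solution set of (1). How large a class of maps can one such scheme handle?

Mann [13] introduced averaging with scalar weights. On an interval it converges for all continuous self-maps (Franks and Marzec [6]; see also Hillam [9]). In higher dimensions, convergence theorems restrict the way $T$ expands distances. Halpern [8] treats nonexpansive maps, Ishikawa [11] treats pseudocontractions, and Diakonikolas [3] permits mild or gradual expansion. Combettes and Madariaga [2] permit random relaxation parameters for convex and monotone problems. For general maps one turns to methods of another type, such as the simplicial algorithm of Scarf [17].

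Epelman, Magnanti and Perakis [5] proposed to offset the bad properties of $T$ by averaging it with a well-behaved map. Their last theorem covers maps whose expansion around the solutions is bounded by an arbitrary constant. It requires a contraction whose fixed point already solves (1), and they point out that constructing one appears to require knowing a solution.

In this paper we show that averaging needs no such knowledge if $T$ is Lipschitz and its residual grows linearly at infinity. We take a step with a random matrix weight and then undo most of it, using the same matrix at the new point. The cancelled part produces descent on the residual, and the remaining part produces noise proportional to the residual. When the cancelled fraction exceeds a threshold that depends only on $n$, the residual tends to zero almost surely (Theorem 1). The scheme computes no derivatives, makes no comparisons and stores no earlier iterates. To our knowledge, no scheme of the form (2) was previously known to have this property in any dimension $n\ge2$, even for Lipschitz self-maps of a ball. Theorem 2 gives convergence of the entire sequence under an error bound, and Theorem 3 examines the need for our conditions.

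Two earlier ideas are closely related. Shugart and Altschuler [18] showed that paired steps of opposite signs imitate descent on the squared residual, and used them to solve smooth convex-concave saddle problems. Wojtowytsch [19], [20] studied gradient methods whose noise vanishes with the objective. He proved convergence for smooth objectives under Łojasiewicz conditions, and identified the invariant measures of the diffusion that appears in Section 2.1. Engquist, Ren and Yang [4] also use state-dependent noise, and Gaussian difference estimates of gradients are standard [14]. Our contribution is to obtain both effects from (2), and to prove global convergence of the discrete scheme with no convexity, smoothness or nondegeneracy.

**Preliminaries:**

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm or its operator norm, and $B(x,r)$ is an open ball. We use two known results. The first is a Hardy inequality (see Avkhadiev [1]), whose short proof we include.

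**Proposition 1:** *Let $Z\subseteq R^n$ be nonempty and closed, let $d(x)=\mathrm{dist}(x,Z)$, and let $q>n$. Every Lipschitz function $v$ with compact support in $R^n\setminus Z$ satisfies*

$$\int v^2d^{-q}\le\frac{4}{(q-n)^2}\int\|\nabla v\|^2d^{2-q}.$$

**Proof:** The function $\|x\|^2-d(x)^2$ is a supremum of affine functions, so $\Delta(d^2/2)\le n$ as distributions. Test this inequality with $v^2d^{-q}$. Since $\|\nabla d\|=1$ almost everywhere outside $Z$,

$$(q-n)\int v^2d^{-q}\le2\int|v|\,\|\nabla v\|\,d^{1-q}.$$

The Cauchy–Schwarz inequality completes the proof. □

The second combines the Harnack inequality, interior $W^{2,r}$ estimates and the Sobolev embedding.

**Proposition 2:** ([7, Theorems 8.8 and 9.11, Corollary 8.21, Lemma 9.16]) *Let $u\ge0$ be a weak solution in $H^1(B(0,4\delta))$ of $\Delta u+b^t\nabla u+cu=0$, with measurable coefficients satisfying $\|b\|,|c|\le C_0$. Let $0<\alpha<1$. Then $u$ is continuously differentiable, the equation holds almost everywhere, and on $B(0,2\delta)$,*

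$$u\ge u(0)/C,\qquad\|u\|_{C^{1,\alpha}}+\|\Delta u\|_\infty\le Cu(0).$$

*The constant $C$ depends only on $n,\delta,C_0$ and $\alpha$.*

## 2 Averaging with Matrix Weights

### 2.1 The Averaging Scheme

Let $F(x)=T(x)-x$ and $f(x)=\|F(x)\|$. Let $G_0,G_1,\dots$ be independent $n\times n$ matrices with independent standard normal entries. From any $x_0\in R^n$, we iterate

$$y_k=x_k+h_kG_kF(x_k),\qquad x_{k+1}=y_k-\theta h_kG_kF(y_k). \tag{3}$$

This is (2) with the weights $h_0G_0,\,-\theta h_0G_0,\,h_1G_1,\,-\theta h_1G_1,\dots$. We impose two conditions on the map:

**A1** $F$ is Lipschitz on $R^n$, with some constant $L\ge1$.

**A2** $FP(T)\ne\emptyset$, and for some constant $M$, $\|x\|\le M(1+f(x))$ for all $x$.

The conditions on the parameters do not involve $T$:

**A3** The stepsizes $h_k>0$ are nonincreasing, $\sum h_k^2=\infty$, and $\sum h_k^{2+\alpha}<\infty$ for some $\alpha\in(0,1)$.

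**A4** $0<\theta<1$ and $q\stackrel{def}{=}2+\dfrac{2\theta}{(1-\theta)^2}>n$.

**Remark:** The values $h_k=(k+1)^{-2/5}$ and $\theta=1-1/\sqrt n$ satisfy A3 and A4.

We will write

$$\sigma=1-\theta,\quad p=q-2=\frac{2\theta}{\sigma^2},\quad t_k=\sum_{j<k}h_j^2,\quad\delta=\frac1{8L},$$

$$\Omega=R^n\setminus FP(T),\quad d(x)=\mathrm{dist}(x,FP(T)),\quad\psi=\min(f,1)^q.$$

One iteration moves the point by

$$x_{k+1}-x_k=\sigma h_kG_kF(x_k)+D_k,\qquad D_k=-\theta h_kG_k\big(F(y_k)-F(x_k)\big), \tag{4}$$

and $\|D_k\|\le Lh_k^2\|G_k\|^2f(x_k)$.

**Example:**

Let $F(x)=J(x-x^*)$ with $J$ nonsingular. If $J$ is a plane rotation through a right angle, no scalar weight in (2) reduces the distance to $x^*$. If $J=I$, no positive semidefinite weight does. In contrast, since $E[GJG]=J^t$, one iteration of (3) has the mean

$$g(x)=x^*+(I-\theta h^2J^tJ)(x-x^*).$$

For small $h$, $g$ is a contraction with fixed point $x^*$. So for affine problems, the scheme generates in expectation the well-behaved map that [5] calls for.

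For nonlinear problems, descent alone can stall at a local minimum of $f$. The following picture motivates our analysis, although the proofs do not rely on it. For small $h$, the step has mean close to $-\theta h^2f\nabla f$ and covariance close to $\sigma^2h^2f^2I$. The corresponding diffusion has invariant density $f^{-q}$. When $q>n$, conditions A1 and A2 give this density infinite mass near $FP(T)$ and finite mass away from it.

### 2.2 A Lyapunov Function

We call $(u,c)$ an *admissible pair* if $c\ge0$ is bounded and measurable, and $u\in H^1_{loc}(\Omega)$ is a positive weak solution of

$$\mathrm{div}(f^{-p}\nabla u)+cf^{-q}u=0,\quad\text{that is,}\quad\Delta u=p\,\frac{\nabla f^t\nabla u}{f}-\frac{cu}{f^2}. \tag{5}$$

The next lemma supplies the pairs we need. It follows the classical passage from a Hardy inequality to a positive solution (see, for example, [15]).

**Lemma 1:** *Assume A1, A2 and A4. Let $\rho$ be a measurable function on $\Omega$ with $\psi\le\rho\le1$ and $\rho f^{-q}\le C_1d^{-q}$. Then for some $a>0$, the equation*

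$$-\mathrm{div}(f^{-p}\nabla v)=(a\rho v+\psi)f^{-q} \tag{6}$$

*has a weak solution $v\ge0$ in $H^1_{loc}(\Omega)$ with $\int(1+v)^2\psi f^{-q}\le C$. The constants $a$ and $C$ depend only on $n,q,L,M$ and $C_1$.*

**Proof:** For Lipschitz $v$ with compact support in $\Omega$, let $\mathcal E(v)=\int\|\nabla v\|^2f^{-p}$. Since $f\le Ld$, Proposition 1 gives

$$\int v^2d^{-q}\le\frac{4L^p}{(q-n)^2}\,\mathcal E(v). \tag{7}$$

We can therefore choose $a>0$ so that $a\int\rho v^2f^{-q}\le\mathcal E(v)/2$. The quadratic form $Q(v)=\mathcal E(v)-a\int\rho v^2f^{-q}$ then lies between $\mathcal E(v)/2$ and $\mathcal E(v)$.

By A2,

$$\psi f^{-q}=\max(f,1)^{-q}\le\max\big(1,\|x\|/(2M)\big)^{-q},$$

which is integrable because $q>n$. Since $\psi\le\rho$, the Cauchy–Schwarz inequality gives $\int\psi|v|f^{-q}\le C\mathcal E(v)^{1/2}$.

It follows that $Q(v)-2\int\psi vf^{-q}$ is bounded below. Replacing $v$ by $|v|$ does not increase it, so it has a minimizing sequence of nonnegative functions. By the parallelogram identity, this sequence is Cauchy for $\mathcal E$. By (7), it converges in $H^1_{loc}(\Omega)$ and in $L^2(d^{-q}dx)$. The limit $v$ satisfies the optimality condition, which is (6). Finally, the minimum is at most zero, so $\mathcal E(v)/2\le2C\mathcal E(v)^{1/2}$. This bounds $\mathcal E(v)$, and hence the stated integral. □

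## 3 Convergence of the Averaging Trajectories

### 3.1 The Effect of a Single Iteration

Since $\nabla f$ is only bounded and measurable, we cannot expand $u$ to second order. Moreover, the two terms of (4) sample $\nabla f$ with different smoothing kernels, and their discrepancy is as large as the effect we wish to measure. We remove it by perturbing $u$, in the spirit of the perturbed test function method [12], with a kernel that makes the two samples agree exactly.

Let $\kappa$ be the function on $R^n$ with Fourier transform $\phi(\|\omega\|^2)$, where

$$\phi(t)=e^{-t/2}\,\frac{\sigma^2t/2}{1-e^{-\sigma^2t/2}},\qquad\phi(0)=1.$$

The function $\phi$ is smooth, and it and its derivatives decay exponentially as $t\to\infty$. So $\kappa$ is a real, even Schwartz function with integral one. Given an admissible pair, $x\in\Omega$ and small $h$, define

$$V_h(x)=\int_{\|z\|\le h^{-1/2}}u\big(x+hf(x)z\big)\kappa(z)\,dz,\qquad c_*(x)=\operatorname*{ess\,inf}_{B(x,\delta f(x))}c.$$

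**Lemma 2:** *Assume A1, and let $(u,c)$ be admissible. There are constants $\bar h,C>0$, depending only on $n,\theta,L,\alpha$ and $\sup c$, with the following property. Let $x\in\Omega$ and $0<h'\le h\le\bar h$. Let $x^+$ result from one iteration of (3) with stepsize $h$ and matrix $G$, and let $A$ be the event $\|G\|\le h^{-1/2}$. Then $u(x)/2\le V_h(x)\le2u(x)$, the point $x^+$ lies in $\Omega$ on $A$, and*

$$E\big[V_{h'}(x^+)1_A\big]\le V_h(x)\exp\Big(-\frac{\sigma^2}4h^2c_*(x)+C\big(h^{2+\alpha}+h^2-h'^2\big)\Big). \tag{8}$$

**Proof:** *Step 1: Normalization.* Replace $F$ by $w\mapsto F(x+f(x)w)/f(x)$, $u$ by $w\mapsto u(x+f(x)w)/u(x)$, and $c$ by $w\mapsto c(x+f(x)w)$. This preserves $L$, the iteration (3), equation (5) and the assertions of the lemma. We can thus assume that $x=0$ and $f(0)=u(0)=1$.

On $B(0,4\delta)$ we have $1/2\le f\le3/2$, so Proposition 2 applies to (5). Let $U$ be the product of $u$ with a fixed smooth cutoff that equals one on $B(0,\delta)$ and has support in $B(0,2\delta)$. Then $\|U\|_{C^{1,\alpha}}+\|\Delta U\|_\infty\le C$ on $R^n$. Let $\bar c$ equal $c$ on $B(0,\delta)$ and zero elsewhere. For almost every $w\in R^n$,

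$$\big|\Delta U(w)-p\nabla f(w)^t\nabla U(0)+\bar c(w)\big|\le C\|w\|^\alpha. \tag{9}$$

Inside $B(0,\delta)$, this follows from (5) and the Hölder continuity of $\nabla U/f$ and $U/f^2$. Outside, it holds because the left side is bounded.

*Step 2: Properties of the kernel.* Let $K_sU(w)=\int U(w+sz)\kappa(z)\,dz$, and let $\xi$ be a standard normal vector. For $s,s'\ge0$,

$$\|K_sU-K_{s'}U\|_\infty\le C|s^2-s'^2|, \tag{10}$$

$$\|\nabla K_hU(w)-\nabla U(0)\|\le C(\|w\|+h)^\alpha, \tag{11}$$

$$E\,K_hU(\sigma h\xi)-K_hU(0)=\frac{\sigma^2h^2}2\,E\,\Delta U(h\xi). \tag{12}$$

To see these, note that $K_s$ has the Fourier multiplier $\phi(s^2\|\omega\|^2)$. So the derivative of $K_sU(w)$ with respect to $s^2$ is $-\int\Delta U(w+sz)\kappa_1(z)\,dz$, where $\kappa_1$ is the Schwartz function with transform $\phi'(\|\omega\|^2)$. This gives (10). The Hölder continuity of $\nabla U$ gives (11). Identity (12) is the relation

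$$\phi(t)\big(e^{-\sigma^2t/2}-1\big)=-\frac{\sigma^2t}2\,e^{-t/2}$$

between multipliers, with $t=h^2\|\omega\|^2$.

If $\|w\|\le\delta/2$ and $\bar h$ is small, the integral defining $V_{h'}(w)$ involves only points of $B(0,\delta)$. The rapid decay of $\kappa$ then gives

$$V_{h'}(w)=K_{h'f(w)}U(w)+O(h^3). \tag{13}$$

In particular, by (10), $V_h(0)=K_hU(0)+O(h^3)=1+O(h^2)$. This proves the bounds on $V_h(x)$.

*Step 3: The mean displacement.* Let $e=F(0)$, a unit vector, and take $\xi=Ge$. By (4),

$$x^+=\sigma h\xi+D,\qquad D=-\theta hG\big(F(h\xi)-e\big),\qquad\|D\|\le Lh^2\|G\|^2.$$

The matrix $G-\xi e^t$ has mean zero and is independent of $\xi$. Hence $E[D\mid\xi]=-\theta h\,\xi\,(e^tF(h\xi)-1)$. Every vector $y$ satisfies $0\le\|y\|-e^ty\le\|y-e\|^2/2$, so $e^tF(h\xi)=f(h\xi)+O(h^2\|\xi\|^2)$. Gaussian integration by parts gives $E[\xi f(h\xi)]=hE\nabla f(h\xi)$. Therefore

$$E\,D=-\theta h^2E\nabla f(h\xi)+O(h^3). \tag{14}$$

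*Step 4: Cancellation.* On $A$, we have $\|x^+\|\le h^{1/2}+Lh\le\delta/2$ when $\bar h$ is small. So on $A$, $x^+\in\Omega$ and

$$|h'^2f(x^+)^2-h^2|\le4(h^2-h'^2)+3Lh^2\|x^+\|.$$

Also, $E\|x^+\|=O(h)$, $P(A^c)\le h^3E\|G\|^6$, and $K_hU$ is bounded. Relations (13) and (10) thus give

$$E\big[V_{h'}(x^+)1_A\big]=E\,K_hU(x^+)+O(h^3+h^2-h'^2).$$

By (11),

$$K_hU(x^+)=K_hU(\sigma h\xi)+\nabla U(0)^tD+O\big(\|D\|\,(h+h\|\xi\|+\|D\|)^\alpha\big),$$

and the last term has expectation $O(h^{2+\alpha})$. Using (12), (14) and $\theta=\sigma^2p/2$, and then (9), we obtain

$$\begin{aligned}E\,K_hU(x^+)-K_hU(0)&=\frac{\sigma^2h^2}2E\big[\Delta U(h\xi)-p\nabla f(h\xi)^t\nabla U(0)\big]+O(h^{2+\alpha})\\&=-\frac{\sigma^2h^2}2E\,\bar c(h\xi)+O(h^{2+\alpha}).\end{aligned}$$

For small $\bar h$, $E\,\bar c(h\xi)\ge c_*(0)/2$. Since $V_h(0)=K_hU(0)+O(h^3)=1+O(h^2)$ and $1+t\le e^t$, inequality (8) follows. □

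If some $x_k$ is a fixed point, the iterates remain there, and the conclusions of Theorems 1 and 2 below are immediate. The next lemma concerns the other runs.

**Lemma 3:** *Assume A1 and A3, and let $(u,c)$ be admissible. Almost surely, if no iterate lies in $FP(T)$, then*

$$\sup_k\;u(x_k)\exp\Big(\frac{\sigma^2}4\sum_{j<k}h_j^2c_*(x_j)\Big)<\infty.$$

**Proof:** Let $A_k$ be the event $\|G_k\|\le h_k^{-1/2}$. With $C$ as in (8), let $\epsilon_k=C(h_k^{2+\alpha}+h_k^2-h_{k+1}^2)$. By A3, both $\sum\epsilon_k$ and $\sum P(A_k^c)$ are finite. Fix $N$ with $h_N\le\bar h$, and condition on a value $x_N\in\Omega$. For $k\ge N$, let

$$Y_k=V_{h_k}(x_k)\exp\Big(\sum_{j=N}^{k-1}\big[\tfrac{\sigma^2}4h_j^2c_*(x_j)-\epsilon_j\big]\Big) \tag{15}$$

on $A_N\cap\dots\cap A_{k-1}$, and let $Y_k=0$ otherwise. By Lemma 2, $Y_k$ is a nonnegative supermartingale, so it is almost surely bounded. By the Borel–Cantelli lemma, almost surely there is an $N$ for which all the events $A_k$, $k\ge N$, occur. Since $V_h\ge u/2$, the result follows. □

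**Lemma 4:** *Assume A1. Let $\chi_k\in\{0,1\}$ be a measurable function of $x_k$. If $\sum\chi_kh_k^2\big(f(x_k)+f(x_k)^2\big)<\infty$ almost surely, then $\sum\chi_k(x_{k+1}-x_k)$ converges almost surely.*

**Proof:** We use (4). The terms $\chi_k\sigma h_kG_kF(x_k)$ are martingale differences with summable conditional variances $n\sigma^2\chi_kh_k^2f(x_k)^2$. The terms $\chi_k\|D_k\|$ have summable conditional expectations. So both series converge almost surely. □

### 3.2 The General Case

We can now prove the main result.

**Theorem 1:** *Suppose conditions A1–A4 hold. For every $x_0\in R^n$, the sequence generated by (3) has the following properties with probability one.*

*I) $\|T(x_k)-x_k\|\to0$ and $\sum_kh_k^2\|T(x_k)-x_k\|^q<\infty$.*

*II) The sequence $\{x_k\}$ is bounded, $y_k-x_k\to0$, and the limit points of $\{x_k\}$ form a connected subset of $FP(T)$. In particular, if $FP(T)$ is totally disconnected, the entire sequence converges to a fixed point.*

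**Proof:** By A2, every fixed point has norm at most $M$, so

$$d(x)\le\|x\|+M\le3M\max(f(x),1). \tag{16}$$

Lemma 1 therefore applies with $\rho=\psi$ and $C_1=(3M)^q$. By (6), the functions

$$u=v+1/a,\qquad c=a\psi$$

form an admissible pair. We have $u\ge1/a$. Also $c_*(x)\ge a2^{-q}\psi(x)$, since $f\ge f(x)/2$ on $B(x,\delta f(x))$. Lemma 3 now shows that

$$\sum_kh_k^2\min(f(x_k),1)^q<\infty\quad\text{almost surely}. \tag{17}$$

Since $\sum h_k^2=\infty$, it follows that $\liminf f(x_k)=0$. Moreover, $h_k\|G_k\|\to0$ almost surely, so

$$\|x_{k+1}-x_k\|+\|y_k-x_k\|\le o(1)f(x_k). \tag{18}$$

Fix a rational $\epsilon>0$, and let $\chi_k$ indicate that $\epsilon\le f(x_k)\le3\epsilon$. By (17) and Lemma 4, the series $\sum\chi_k(x_{k+1}-x_k)$ converges almost surely. Suppose that $f(x_k)>3\epsilon$ infinitely often. By (18), there are then arbitrarily large indices $i<j$ with

$$f(x_{i-1})<\epsilon,\quad f(x_i)\le2\epsilon,\quad\chi_i=\dots=\chi_{j-1}=1,\quad f(x_j)>3\epsilon.$$

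For these indices, $\|x_j-x_i\|\ge\epsilon/L$, which contradicts the convergence of the series. Hence $f(x_k)\to0$, and (17) gives the rest of part I.

Condition A2 now implies that $\{x_k\}$ is bounded, and by continuity its limit points are fixed points. By (18), $y_k-x_k\to0$ and $x_{k+1}-x_k\to0$. A bounded sequence whose successive differences tend to zero has a connected set of limit points. □

The same argument gives a bound that is uniform over the maps with given constants $L$ and $M$.

**Corollary 1:** *Given $\eta>0$, there are parameters $\theta$ and $h_k=(k+1)^{-s}$, depending only on $n$ and $\eta$, that satisfy A3 and A4 and have the following property. Under A1 and A2, for all $\beta,\epsilon\in(0,1/2)$, with probability at least $1-\beta$ one of the first $C\epsilon^{-3n-\eta}$ iterates has residual at most $\epsilon$. The constant $C$ depends only on $n,\eta,\beta,L,M$ and $\|x_0\|$.*

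**Proof:** Choose $q>n$ and $s\in(1/3,1/2)$ with $q/(1-2s)<3n+\eta$. The value of $q$ determines $\theta$. Take the pair $(u,c)$ from the proof of Theorem 1, and choose $N$ with $h_N\le\bar h$ and $\sum_{k\ge N}P(A_k^c)\le\beta/3$. By (4) and A1, $Ef(x_N)\le Cf(x_0)\le CL(\|x_0\|+M)$. So, enlarging $C$, $f(x_N)\le C$ with probability at least $1-\beta/3$.

Suppose that $\epsilon<f(x_N)\le C$. On $B(x_N,\delta\epsilon)$ we have $\psi f^{-q}\ge1/C$. We also have $u\ge u(x_N)/C$ there, by Proposition 2 and the normalization in Lemma 2. The integral bound of Lemma 1 therefore gives $u(x_N)\le C\epsilon^{-n/2}$.

By the maximal inequality, the supermartingale (15) stays below $3Y_N/\beta$ with conditional probability at least $1-\beta/3$. Thus, with probability at least $1-\beta$, either $f(x_N)\le\epsilon$ or

$$\sum_{k\ge N}h_k^2\psi(x_k)\le C\log(1/\epsilon).$$

In the latter case, if the first $k>N$ residuals all exceed $\epsilon$, then $\epsilon^q(t_k-t_N)\le C\log(1/\epsilon)$. Since $t_k\ge k^{1-2s}$, the result follows. □

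**Remark:** An exponent that grows linearly in $n$ is unavoidable. Let $e_1$ be the first unit vector. For $\|z\|\le1/2$, the map

$$T_z(x)=x+\min\{\|x-z\|,\ \max(2\epsilon,\|x\|-1)\}\,e_1$$

satisfies A1 and A2 with $L=M=1$. Outside $B(z,2\epsilon)$, it agrees with a map that does not depend on $z$, and its residual exceeds $\epsilon$. We can choose on the order of $\epsilon^{-n}$ disjoint balls of this form. So any method, randomized or not, needs on the order of $\epsilon^{-n}$ evaluations to succeed with probability $1/2$. Hirsch, Papadimitriou and Vavasis [10] give exponential lower bounds for self-maps of a cube.

### 3.3 Maps with an Error Bound

When the fixed points are not isolated, does the sequence select one of them? It does under one further condition:

**A5** For some constant $M'$, $d(x)\le M'f(x)$ whenever $f(x)$ is sufficiently small.

**Theorem 2:** *Suppose conditions A1–A5 hold. There is a constant $\gamma>0$ such that for every $x_0$, with probability one, the entire sequence $\{x_k\}$ converges to a fixed point and $\|T(x_k)-x_k\|=O(e^{-\gamma t_k})$.*

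**Proof:** By (16), the inequality in A5 holds for all $x$ once we enlarge $M'$. Lemma 1 therefore applies with $\rho=1$. We first show that its solution satisfies $v\ge c_0\psi$ for some constant $c_0>0$.

Fix $x\in\Omega$, and let $\tilde v(w)=v(x+f(x)w)$ on $B(0,4\delta)$. By (6), in the weak sense,

$$\Delta\tilde v-b^t\nabla\tilde v\le-2^{-q-2}\psi(x),\qquad\text{with }\|b\|\le2pL.$$

The function

$$\zeta(w)=\frac{2^{-q-2}\psi(x)}{2n+2p}\big(16\delta^2-\|w\|^2\big)$$

satisfies the reverse inequality and vanishes on the boundary of the ball. The weak maximum principle [7, Theorem 8.1] gives $\tilde v\ge\zeta$. Since $\psi\le2^q\psi(x)$ on $B(x,2\delta f(x))$, we obtain $v\ge c_0\psi$ on that ball, with $c_0$ independent of $x$.

Consequently, $u=v$ and $c=a+\psi/v$ form an admissible pair, with $a\le c\le a+1/c_0$. By Lemma 3, $\psi(x_k)e^{\sigma^2at_k/4}$ is almost surely bounded. This is the asserted rate, with $\gamma=\sigma^2a/(4q)$. Since $\sum h_k^2e^{-\gamma t_k}<\infty$, Lemma 4 with $\chi_k=1$ shows that $\{x_k\}$ converges. □

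**Special Cases:**

**A Self-maps of a compact convex set.** If $K$ is nonempty, compact and convex and $S:K\to K$ is Lipschitz, let $T=S\circ\mathrm{Pr}_K$, where $\mathrm{Pr}_K$ is the Euclidean projection. Then $FP(T)=FP(S)$, which is nonempty by Brouwer's theorem, and $T$ has bounded range. So A1 and A2 hold. The iterates can leave $K$, but their limit points are fixed points of $S$.

**B Variational inequalities.** For a Lipschitz map $\Phi:K\to R^n$, take $S(x)=\mathrm{Pr}_K(x-\Phi(x))$ in case **A**. Almost surely, every limit point solves the variational inequality defined by $\Phi$ and $K$, with no monotonicity assumption. In particular, for every finite game, the limit points are Nash equilibria.

**C Piecewise affine maps.** Maps with finitely many polyhedral affine pieces satisfy A5 (Robinson [16]). Theorem 2 therefore covers every affine variational inequality over a polytope, including every bimatrix game, degenerate or not. With $h_k=(k+1)^{-2/5}$, the residual is almost surely $O(e^{-\gamma k^{1/5}})$, where $\gamma$ depends on the problem.

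## 4 Limits of Averaging

Could a simpler scheme, or a weaker condition on $T$, give the same conclusion? The following result rules out three natural possibilities.

**Theorem 3:**

*I) Suppose A3 holds and $0\le\theta<1$, but $q\le n$. Then for the constant map $T=0$ and any $x_0\ne0$, the sequence generated by (3) is almost surely unbounded.*

*II) No deterministic sequence of matrices $\Lambda_k$ in (2) gives $\|T(x_k)-x_k\|\to0$ for all $x_0$ and all maps satisfying A1 and A2.*

*III) Consider any method that chooses each query point $x_k$ as a measurable function of a random seed and of $T(x_0),\dots,T(x_{k-1})$. For some continuous map satisfying A2, with positive probability $\|T(x_k)-x_k\|$ does not tend to zero.*

**Proof:**

I) Here $x_{k+1}=(I-\sigma h_kG_k-\theta h_k^2G_k^2)x_k$, and these matrices are almost surely nonsingular. Write $e=x_k/\|x_k\|$ and omit the index from $h_k$ and $G_k$. Almost surely, for large $k$,

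$$\log\frac{\|x_{k+1}\|}{\|x_k\|}=-\sigma h\,e^tGe+h^2\Big[\frac{\sigma^2}2\|Ge\|^2-\sigma^2(e^tGe)^2-\theta\,e^tG^2e\Big]+O(h^3\|G\|^3).$$

The bracket has conditional mean $\sigma^2(n-2)/2-\theta=\sigma^2(n-q)/2\ge0$, and bounded conditional variance. Since $\sum h_k^3<\infty$, the centered second-order terms and the remainders have convergent sums. The variables $e^tGe$ are independent and standard normal, and $\sum h_k^2=\infty$. So the partial sums of the first-order terms have upper limit $+\infty$, and hence so does $\log\|x_k\|$.

II) Suppose such a sequence exists. Choose $\tau\ne0$ so that every matrix $I+\tau\Lambda_k$ is nonsingular, and let $P_k=(I+\tau\Lambda_{k-1})\cdots(I+\tau\Lambda_0)$. Applying the hypothesis to $T(x)=(1+\tau)x$ shows that $P_k\to0$.

Write points of $R^n$ as $(z,w)$, with $z$ complex and $w\in R^{n-2}$. Using a partition of unity, choose a smooth complex-valued function $\ell(z)$ for which $e^{\ell(z)}$ equals $1/(z+1)$ near $1$, $1/(z-1)$ near $-1$, and $1/|z|$ for large $|z|$. Let

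$$F(z,w)=\tau\big((z^2-1)e^{\ell(z)},\,w\big).$$

Then $T=I+F$ satisfies A1 and A2, and it has exactly two fixed points $x^\pm=(\pm1,0)$. For some $r>0$, $F(x)=\tau(x-x^\pm)$ on $B(x^\pm,r)$.

Call two starting points equivalent if the difference of their trajectories tends to zero. Given $x_0$, choose $N$ so that every $x_k$ with $k\ge N$ lies within $r/2$ of a fixed point. If $x_0'$ is close enough to $x_0$, induction shows that for all $k\ge N$,

$$x_k'-x_k=P_kP_N^{-1}(x_N'-x_N)\quad\text{and}\quad\|x_k'-x_k\|<r/2.$$

So $x_0'$ is equivalent to $x_0$, and every equivalence class is open. Since $R^n$ is connected, there is only one class. But $x^+$ and $x^-$ are not equivalent, a contradiction.

III) Suppose some method succeeds almost surely on all these maps. We identify a function $f\ge0$ with the map $T(x)=x+f(x)e_1$. We will use one observation twice: among $m$ disjoint balls, there is one that the first $N$ queries visit with probability at most $N/m$.

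Let $f_0(x)=\max(1,\|x\|)$, let $B_0$ be the closed unit ball, and let $W=\{x:2<\|x\|<3\}$. Suppose inductively that $f_j\ge2^{-j}$ is continuous, equals $f_0$ outside $B_0$, and equals $2^{-j}$ on a closed ball $B_j\subseteq B_0$.

We claim that the run on $f_j$ almost surely queries $W$ infinitely often. Otherwise, for some $N$, with probability $\beta>0$ no query after the first $N$ lies in $W$. Choose a ball in $W$ that the first $N$ queries visit with probability less than $\beta$, and lower $f_j$ continuously inside it to create a zero. The new map satisfies A2. With positive probability the run is unchanged, and all its residuals are at least $2^{-j}$. This contradiction proves the claim.

Now choose $N_j$ so that, with probability at least $1-2^{-j}$, the run on $f_j$ queries $W$ at some time between $j$ and $N_j$. Choose a ball $B_j'\subseteq B_j$ that this run visits by time $N_j$ with probability at most $2^{-j}$. To obtain $f_{j+1}$, subtract from $f_j$ a continuous function with values in $[0,2^{-j-1}]$ that has support in $B_j'$ and equals $2^{-j-1}$ on a smaller closed ball $B_{j+1}$.

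The functions $f_j$ converge uniformly to a continuous $f\ge0$ that vanishes on $\bigcap_jB_j$ and satisfies A2. Since $f=f_j$ outside $B_j'$, the run on $f$ queries $W$ at some time $k\ge j$ with probability at least $1-2^{1-j}$. So it almost surely queries $W$ infinitely often. The residual exceeds $2$ on $W$, a contradiction. □

The maps in parts II and III do not arise from self-maps of a compact set. We leave open whether some random sequence of weights makes the residual vanish almost surely for every continuous self-map. We have also not shown that the entire sequence converges under A1–A4 alone; in general, Theorem 1 gives only convergence to a connected set of fixed points. Semialgebraic maps, which include those of all finite games, would be the natural next case.

## References

[1] F.G. Avkhadiev. Hardy type inequalities in higher dimensions with explicit estimate of constants. *Lobachevskii Journal of Mathematics*, 21:3–31, 2006.

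[2] P.L. Combettes and J.I. Madariaga. A geometric framework for stochastic iterations. arXiv:2504.02761, 2025.

[3] J. Diakonikolas. Pushing the complexity boundaries of fixed-point equations: adaptation to contraction and controlled expansion. arXiv:2506.17698, 2025.

[4] B. Engquist, K. Ren and Y. Yang. Adaptive state-dependent diffusion for derivative-free optimization. arXiv:2302.04370, 2023.

[5] M. Epelman, T.L. Magnanti and G. Perakis. Finding fixed points by averaging with well-behaved maps. Working Paper OR 322-97, Operations Research Center, MIT, 1997.

[6] R.L. Franks and R.P. Marzec. A theorem on mean-value iterations. *Proceedings of the American Mathematical Society*, 30:324–326, 1971.

[7] D. Gilbarg and N.S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, second edition, 1983.

[8] B. Halpern. Fixed points of nonexpanding maps. *Bulletin of the American Mathematical Society*, 73:957–961, 1967.

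[9] B.P. Hillam. A generalization of Krasnoselski's theorem on the real line. *Mathematics Magazine*, 48:167–168, 1975.

[10] M.D. Hirsch, C.H. Papadimitriou and S.A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5:379–416, 1989.

[11] S. Ishikawa. Fixed points by a new iteration method. *Proceedings of the American Mathematical Society*, 44:147–150, 1974.

[12] H.J. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

[13] W.R. Mann. Mean value methods in iteration. *Proceedings of the American Mathematical Society*, 4:506–510, 1953.

[14] Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17:527–566, 2017.

[15] R.G. Pinsky. *Positive Harmonic Functions and Diffusion*. Cambridge University Press, 1995.

[16] S.M. Robinson. Some continuity properties of polyhedral multifunctions. *Mathematical Programming Study*, 14:206–214, 1981.

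[17] H. Scarf. The approximation of fixed points of a continuous mapping. *SIAM Journal on Applied Mathematics*, 15:1328–1343, 1967.

[18] H. Shugart and J.M. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.

[19] S. Wojtowytsch. Stochastic gradient descent with noise of machine learning type. Part I: Discrete time analysis. arXiv:2105.01650, 2021.

[20] S. Wojtowytsch. Stochastic gradient descent with noise of machine learning type. Part II: Continuous time analysis. arXiv:2106.02588, 2021.
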